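\documentclass[11pt,leqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\C}{\mathbb C}
\newcommand{\Prob}{\mathbb P}
\newcommand{\vp}{\varepsilon}
\newcommand{\ot}{\otimes}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\LV}{\operatorname{LV}}

\begin{document}
\title{Tripartite Bell inequalities, tensor powers and complex conjugation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the trilinear Grothendieck inequality fails even after regularization. There is a tensor $t\in\ell_1^n\ot\ell_1^n\ot\ell_1^n$ with complex coefficients such that $\|t^{\ot k}\|_{\min}\ge1.4^k\|t^{\ot k}\|_\vee$ for every $k$. No real tensor has this property. We deduce that $k$ copies of one fixed tripartite pure state violate correlation Bell inequalities by a factor exponential in $k$. Such a violation is always fragile: if $\rho$ is any fixed finite dimensional multipartite state, then $\rho^{\ot k}$ is within $e^{-r}$, in trace norm, of a state that violates correlation inequalities by at most $\exp C(\sqrt{kr}+k/\log k)$. Our example shows that this is sharp, up to the value of $C$, when $k$ is large and $k/(\log k)^2\le r\le k$. The lower bounds rest on a unitary matrix whose tensor powers map every product vector to a vector exponentially close to being orthogonal to all product vectors.
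\end{abstract}

\section{Tripartite Bell inequality and tensor powers}

P\'erez-Garc\'{\i}a, Wolf, Palazuelos, Villanueva and Junge \cite{PG} discovered that the violation of tripartite correlation inequalities is unbounded. Bri\"et and Vidick \cite{BV} made it polynomial in the number of questions, and Pisier \cite{P} refined their estimate. These proofs choose a new random object in each dimension. Here we ask what happens when one inequality, or one state, is tensored with itself. The answers are Theorem \ref{bell} for inequalities and Theorems \ref{lower} and \ref{upper} for states. We begin with the matrix estimate behind the lower bounds.

All spaces are finite dimensional. In a tensor product of multipartite objects, the factors that belong to the same party are grouped together. The letters $c,C$ denote positive constants that may change from line to line.

\begin{thm}\label{ent}
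For every $\kappa>0$ there are an integer $N$ and a unitary $W$ on $\C^N\ot\C^N$ with the following property. For all $k\ge1$, all $W_1,\dots,W_k\in\{W,W^*\}$ and all unit vectors $y,z,y',z'\in(\C^N)^{\ot k}$,
$$|\langle y'\ot z',(W_1\ot\cdots\ot W_k)(y\ot z)\rangle|\le\kappa^k .$$
\end{thm}

\begin{rem}
Unitaries that map no product vector to a product vector were found in \cite{CD}. The difficulty here is that $N$ may not depend on $k$, so that the vectors have far more parameters than $W$. Moreover, $W\ot\overline W$ always fixes a product vector, namely the product of two maximally entangled vectors (compare \cite{HW}). The proof must therefore distinguish $W$ from $\overline W$. It does so through the fact that $-1$ is not a fourth power modulo 5. The idea of passing a square root barrier by additive combinatorics comes from Bourgain's extractor \cite{Bo}.
\end{rem}

\begin{rem}\label{tools}
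Let $\F$ be the field with five elements and let $\omega=e^{2\pi i/5}$. We use three known results.

(i) \emph{Let $A,B,B'\subset\F^K$ have at most $m$ elements each, and let $0<\theta\le1/2$. If $a+b\in B'$ for at least $\theta m^2$ pairs $(a,b)\in A\times B$, then some coset of a subspace $E$ with $|E|\le m$ contains at least $\theta^Cm$ points of $A$.}

Indeed $|A|\ge\theta m$, and two applications of Cauchy--Schwarz give at least $\theta^4m^3$ solutions of $a_1+a_2=a_3+a_4$ in $A$. By the Balog--Szemer\'edi--Gowers theorem \cite{TV}, there is $A'\subset A$ with $|A'|\ge\theta^C|A|$ and $|A'+A'|\le\theta^{-C}|A'|$. By the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT}, $A'$ is covered by $\theta^{-C}$ cosets of a subspace of size at most $|A'|$.

(ii) \emph{If a trilinear form $f$ on an $\F$-vector space $E$ satisfies $\E\,\omega^f\ge5^{-r}$, then $f$ vanishes on $E'\times E'\times E'$ for some subspace $E'$ of codimension at most $Cr$.}

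Indeed, by \cite{CM,AKZ}, $f$ is a sum of at most $Cr$ products of a linear form in one variable with a bilinear form in the other two. Take for $E'$ the common kernel of the linear forms.

(iii) For a subspace $S\subset\F^K$, let $S^2$ be the span of the coordinatewise products $uv$ with $u,v\in S$. \emph{If $S\ne0$, the support of $S$ has a partition into nonempty sets $B_1,\dots,B_\nu$ such that}
$$S^2=\bigoplus\nolimits_i(1_{B_i}S)^2\qquad\text{\emph{and}}\qquad\nu\ge2\dim S-\dim S^2 .$$
This is Kneser's theorem for codes, due to Mirandola and Z\'emor \cite{MZ}. The $1_{B_i}$ span the algebra of functions on the support that multiply $S^2$ into itself.
\end{rem}

\begin{rem}\label{unc}
Let $2\le R\le n$, and define $p\in(2,4]$ by $n^{p/2-1}=R$. There are unitaries $F_1,\dots,F_R$ on $\C^n$ such that
\begin{equation}\label{e1}
\sum\nolimits_j\|F_jz\|_p^p\le C\|z\|_2^p\qquad(z\in\C^n),
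\end{equation}
with $C$ absolute. To see this, let $G_j$ be independent complex Gaussian matrices with entries of variance $1/n$. By Chevet's inequality, the map $z\mapsto(G_jz)_j$ from $\ell_2^n$ to $\ell_p^{Rn}$ has expected norm at most $C(1+(Rn)^{1/p}n^{-1/2})=2C$. Write $G_j=F_j|G_j|$. The two factors are independent, and $\E|G_j|$ is a multiple of the identity that is bounded below uniformly in $n$. Jensen's inequality then gives \eqref{e1} for some choice of the $F_j$.

Since $p\ge2$, Minkowski's inequality extends \eqref{e1} to vectors $z$ whose coordinates lie in a Hilbert space. We can therefore apply it to one tensor factor at a time. Writing $F_j=F_{j_1}\ot\cdots\ot F_{j_k}$ for $j\in[R]^k$, we obtain
\begin{equation}\label{e2}
\sum_{j\in[R]^k}\ \sum_{b\in[n]^k}\|(F_jz)(b)\|^p\le C^k\|z\|_2^p
\end{equation}
for every Hilbert space valued function $z$ on $[n]^k$. For the use of such embeddings as uncertainty relations, see \cite{FHS}.
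\end{rem}

For $u_1,\dots,u_4\in\F^K$ and a subspace $E\subset\F^K$, put
$$\Lambda(u_1,\dots,u_4)=\sum_{s=1}^Ku_1(s)u_2(s)u_3(s)u_4(s),\qquad
\beta(E)=\E_{u_1,\dots,u_4\in E}\ \omega^{\Lambda(u_1,\dots,u_4)} .$$

\begin{lem}\label{alg}
Let $\vp=10^{-3}$. There is $\eta>0$ such that, for all large $K$, every subspace $E\subset\F^K$ with $\dim E\ge(1/2-\vp)K$ satisfies $\beta(E)<5^{-\eta K}$.
\end{lem}

\begin{proof}
If $E'\subset E$ has codimension $e$, then
\begin{equation}\label{e3}
\beta(E)\le\beta(E')\le5^{4e}\beta(E).
\end{equation}
To check this, restrict one variable at a time, say $u_4$. The average is the probability that $\Lambda(u_1,u_2,u_3,\cdot)$ vanishes on the range of $u_4$, so it can only increase. It is also the mean of a nonnegative function of $u_4$, so it increases by a factor at most $5^e$.

Suppose that $\beta(E)\ge5^{-\eta K}$, with $\eta$ small and $K$ large. Call $w\in E$ \emph{good} if the mean of $\omega^{\Lambda(\cdot,\cdot,\cdot,w)}$ over $E^3$ is at least $5^{-\eta K}/2$. The proportion of good $w$ is at least $5^{-\eta K}/2$. By Remark \ref{tools}(ii), for each good $w$ the form $\Lambda(\cdot,\cdot,\cdot,w)$ vanishes on a subspace $E_w\subset E$ of codimension at most $C(\eta K+1)$.

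We choose good elements $w_1,w_2,\dots$ one by one. Let $Z$ be the set of coordinates at which all those chosen so far vanish. If $\dim E|_Z\ge\vp K$, take $J\subset Z$ with $|J|\ge\vp K$ and $E|_J=\F^J$. A random $w\in E$ vanishes on at least half of $J$ with probability at most $(2/\sqrt5)^{|J|}<5^{-\eta K}/2$. Hence some good $w$ removes at least $\vp K/2$ points from $Z$. After at most $2/\vp$ steps we have $\dim E|_Z<\vp K$. Let
$$S=\Big\{u\in\bigcap\nolimits_iE_{w_i}:\ u|_Z=0\Big\}.$$
For small $\eta$ and large $K$ we have $\dim S\ge(1/2-3\vp)K$.

The space $S^2$ is orthogonal to $Y=\sum_iw_iS$. Take $J$ such that restriction $S\to\F^J$ is bijective. Then $J\cap Z=\emptyset$, so $Y|_J=\F^J$ and $\dim Y\ge\dim S$. It follows that $\dim S^2\le(1/2+3\vp)K$.

Remark \ref{tools}(iii) now gives $\nu\ge(1/2-9\vp)K$ blocks. Put $S_i=1_{B_i}S$ and $\tilde S=\bigoplus S_i\supset S$. Since $1\le\dim S_i\le\dim S_i^2$, we have $\dim\tilde S\le(1/2+3\vp)K$. Thus $S$ has codimension at most $6\vp K$ in $\tilde S$, and at most $12\vp K$ blocks have $\dim S_i>1$. Also, at most $K/5$ blocks have five or more points.

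So at least $K/4$ blocks have $\dim S_i=1$ and $|B_i|\le4$. For such a block, $S_i$ is spanned by a vector $v$ with support $B_i$. As $x^4=1$ for $x\ne0$, we get
$$\Lambda(v,v,v,v)=|B_i|\ne0\quad\text{in }\F .$$
On the sum $S_0$ of these lines, $\Lambda$ is therefore diagonal with nonzero coefficients, and $\beta(S_0)\le(1-(4/5)^3)^{K/4}\le2^{-K/4}$. By \eqref{e3},
$$\beta(E)\le\beta(S)\le5^{24\vp K}\beta(\tilde S)\le5^{24\vp K}\beta(S_0)\le2^{-K/6}.$$
For small $\eta$ this is a contradiction.
\end{proof}

Define a unitary on $\ell_2(\F)\ot\ell_2(\F)$ by
$$U(e_a\ot e_b)=\omega^{a^3b}\,e_{a+b}\ot e_{a-b}.$$

\begin{lem}\label{spread}
There are constants $c_0,C_0>0$ with the following property. Let $U_1,\dots,U_K\in\{U,U^*\}$, and let $y,z,y',z'$ lie in the unit ball of $\ell_2(\F^K)$. If $\|z\|_\infty^2\le5^{-(1/2-c_0)K}$, then
$$|\langle y'\ot z',(U_1\ot\cdots\ot U_K)(y\ot z)\rangle|\le C_0\,5^{-c_0K}.$$
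\end{lem}

\begin{proof}
We have $U^*(e_a\ot e_b)=\omega^{-(a+b)^3(a-b)}e_{3(a+b)}\ot e_{3(a-b)}$, and in $\F$
$$-(a+b)^3(a-b)=a^3b-a^4+b^4-(a+b)^4+(a-b)^4 .$$
Hence $U^*=(L_1\ot L_2)U(L_3\ot L_4)$ with unitaries $L_i$, of which $L_3$ and $L_4$ are diagonal. So we may assume that every $U_s$ equals $U$. We may also assume that $K$ is large, and we will take $c_0\le\vp/2$.

Split each of the four vectors $f$ according to the sets $\{2^{-l-1}<|f|\le2^{-l}\}$, $0\le l<3K$. What is left over has norm at most $3^{-K}$. Each piece has the form $2m^{-1/2}g$, where $m=4^{l+1}$, $|g|\le1$, and $g$ is supported on at most $m$ points. For a nonzero piece of $z$ we have $m\ge5^{(1-\vp)K/2}$.

It is therefore enough to consider
$$\Sigma=\sum_{a,b\in\F^K}\omega^{\varphi(a,b)}g_1(a)g_2(b)g_3(a+b)g_4(a-b),\qquad\varphi(a,b)=\sum_sa(s)^3b(s),$$
where $|g_i|\le1_{A_i}$, $|A_i|\le m_i$ and $m:=\max m_i\ge5^{(1-\vp)K/2}$. Write $|\Sigma|=\delta(m_1m_2m_3m_4)^{1/2}$ and assume $\delta>0$. We must show that $\delta\le Ce^{-cK}$.

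Any two of $a,b,a+b,a-b$ determine $(a,b)$, so $|\Sigma|\le m_im_j$ for $i\ne j$. Applied to the two smallest $m_i$, this gives $\delta\le1$ and $\min m_i\ge\delta^2m$. Hence $|\Sigma|\ge2\theta m^2$, where $\theta=\delta^4/2$.

As long as the remaining part $A$ of $A_1$ has at least $\theta m^2$ pairs $(a,b)\in A\times A_2$ with $a+b\in A_3$, remove from $A$ its intersection with a coset given by Remark \ref{tools}(i). There are at most $\theta^{-C}$ steps, and the final remainder contributes less than $\theta m^2$ to $\Sigma$. So one of the removed pieces contributes at least $\theta_1m^2$ in modulus, where $\theta_1=\theta^{C+1}$. We restrict $g_1$ to this piece. It lies in a coset $a_0+E$ with
$$\theta^Cm\le|E|\le m .$$

Now split the sum according to the coset $b+E$, which is determined by $a+b$. The cosets containing fewer than $\theta_1m/2$ points of $A_2$ contribute together at most $|A_3|\theta_1m/2\le\theta_1m^2/2$. There are at most $2/\theta_1$ other cosets. Hence one of them, say $b_0+E$, contributes at least $\theta_1^2|E|^2/4$ in modulus.

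For independent uniform $u_1,\dots,u_4\in E$, the point
$$(a,b)=(a_0+u_2+u_3+u_4,\ b_0+u_1-u_3+u_4)$$
is uniform on $(a_0+E)\times(b_0+E)$, and the factor $g_i$ does not depend on $u_i$. Four applications of Cauchy--Schwarz remove the $g_i$ and replace $\varphi$ by its fourth difference in the corresponding directions. This difference is $\Lambda$, because
$$\partial_b\,\partial_a(\partial_a-\partial_b)(\partial_a+\partial_b)\,a^3b=6=1\quad\text{in }\F.$$
Thus $\beta(E)\ge(\theta_1^2/4)^{16}$. Either $\theta^C\le5^{-\vp K/2}$, or $\dim E\ge(1/2-\vp)K$ and Lemma \ref{alg} gives $(\theta_1^2/4)^{16}<5^{-\eta K}$. In both cases $\delta\le Ce^{-cK}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ent}]
We have to remove the hypothesis on $\|z\|_\infty$. Let $q\ge2$, $R=q^2$ and $n=5^m\ge R$, and take $p$ and $F_1,\dots,F_R$ from Remark \ref{unc}. Let $\Phi_1,\dots,\Phi_R$ be an orthonormal basis of $\C^q\ot\C^q$ made of maximally entangled vectors. Each party holds $\C^q\ot\C^n$, so that $N=qn$, and we set
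$$W=\sum_{j=1}^R\Phi_j\Phi_j^*\ot(1\ot F_j^*)\,U^{\ot m}\,(1\ot F_j).$$
This is a unitary, and $W^*$ is given by the same formula with $U^*$ in place of $U$.

View $y$ and $z$ as functions on $[n]^k$ with values in $(\C^q)^{\ot k}$. For $j\in[R]^k$ let $\Phi_j=\Phi_{j_1}\ot\cdots\ot\Phi_{j_k}$, and put
\begin{equation}\label{e4}
[y,z]_j=(\Phi_j^*\ot1)(y\ot z)=q^{-k/2}\sum_{\alpha=1}^{q^k}y_\alpha\ot z_\alpha .
\end{equation}
Here $y_\alpha,z_\alpha$ are the components of $y,z$ in the Schmidt bases of $\Phi_j$. In particular $\|[y,z]_j\|\le q^{-k/2}\|y\|\|z\|$. The quantity to be estimated is
$$\sum\nolimits_j\big\langle[y',F_jz']_j,\ \mathcal U\,[y,F_jz]_j\big\rangle,$$
where $\mathcal U$ is a tensor product of $K=mk$ factors equal to $U$ or $U^*$.

Write $F_jz=h_j+l_j$, where $h_j$ is the restriction of $F_jz$ to the points $b$ with $\|(F_jz)(b)\|^2>n^{-(1/2-c_0)k}$. By \eqref{e2},
$$\sum\nolimits_j\|h_j\|^2\le C^kn^{(1/2-c_0)(p/2-1)k}=C^kq^{(1-2c_0)k}.$$
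Also $\sum_j\|[y',F_jz']_j\|^2=\sum_j\|[y',z']_j\|^2=1$. By Cauchy--Schwarz, the total contribution of the $h_j$ is at most
$$\Big(q^{-k}\sum\nolimits_j\|h_j\|^2\Big)^{1/2}\le(Cq^{-2c_0})^{k/2}.$$
For the $l_j$, expand both brackets by \eqref{e4} and apply Lemma \ref{spread} to each term. Their total contribution is at most $C_0q^{3k}n^{-c_0k}$. If we choose first $q$ and then $m$ large enough, both contributions are at most $(\kappa/2)^k$ for every $k\ge1$.
\end{proof}

We turn to Bell inequalities. For a complex array $t=(t_{ijl})$, let
$$\|t\|_{\min}=\sup\Big\|\sum t_{ijl}\,a_i\ot b_j\ot c_l\Big\|,\qquad
\|t\|_\vee=\sup\Big|\sum t_{ijl}\,x_iy_jz_l\Big| .$$
The first supremum is over contractive matrices of any size, and the second is over scalars of modulus at most 1. These are the quantum and classical values of $t$. For a vector in a tensor product of Hilbert spaces, $\|\cdot\|_\vee$ denotes its largest overlap with a unit product vector.

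\begin{thm}\label{bell}
There are an integer $n$ and a complex tensor $t\in\ell_1^n\ot\ell_1^n\ot\ell_1^n$ such that, for every $k\ge1$,
$$\|t^{\ot k}\|_{\min}\ge1\qquad\text{and}\qquad\|t^{\ot k}\|_\vee\le1.4^{-k}.$$
\end{thm}

\begin{rem}\label{real}
For real $t$ one always has
$$\lim_k\|t^{\ot k}\|_{\min}^{1/k}=\lim_k\|t^{\ot k}\|_\vee^{1/k}.$$
The limits exist by supermultiplicativity. Suppose that $B=\sum t_{ijl}a_i\ot b_j\ot c_l$ acts in total dimension $D$. Each term of $\tr(B^*B)^k$ factors into three traces of words, each bounded by the corresponding local dimension. Hence
$$\|B\|^{2k}\le\tr(B^*B)^k\le D\,\|(\bar t\ot t)^{\ot k}\|_\vee .$$
If $t=\bar t$, this gives $\|t\|_{\min}\le\lim\|t^{\ot k}\|_\vee^{1/k}$, and it remains to apply this to the powers of $t$. In the language of XOR games, the two limits are the entangled and classical repetition rates studied in \cite{ZWH}.
\end{rem}

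\begin{proof}[Proof of Theorem \ref{bell}]
Take $W$ from Theorem \ref{ent} with $\kappa=1/100$. Consider the isometry
$$V:\C^N\ot\C^N\to(\C^2\ot\C^N)\ot\C^N,\qquad V\xi=2^{-1/2}(e_0\ot\xi+e_1\ot W\xi),$$
and the unit vector $\psi=N^{-1}\sum_{i\le N^2}e_i\ot Ve_i$. Its local dimensions are $(N_1,N_2,N_3)=(N^2,2N,N)$, with product $D=2N^4$.

\medskip\noindent{\bf Claim:} For every $k$,
\begin{equation}\label{e5}
\|\psi^{\ot k}\|_\vee^2\le(1.4\,\sqrt D)^{-k}.
\end{equation}
We have $\|\psi^{\ot k}\|_\vee=N^{-k}\sup\|V^{*\ot k}(y\ot z)\|$, the supremum being over unit vectors. Write $y=\sum_{w\in\{0,1\}^k}e_w\ot y_w$ and $W^w=W^{w_1}\ot\cdots\ot W^{w_k}$. Then
$$\|V^{*\ot k}(y\ot z)\|^2=2^{-k}\sum_{w,w'}\langle y_w\ot z,\ W^{w-w'}(y_{w'}\ot z)\rangle .$$
The operator $W^{w-w'}$ has $|w-w'|$ factors equal to $W$ or $W^*$, where $|w-w'|$ is the Hamming distance, and its other factors are identities. Expand the vectors in bases of those other factors, and apply Theorem \ref{ent} and Cauchy--Schwarz. The term $(w,w')$ is then at most $\kappa^{|w-w'|}\|y_w\|\|y_{w'}\|$ in modulus. The matrix $(\kappa^{|w-w'|})$ has norm $(1+\kappa)^k$. Therefore
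$$\|\psi^{\ot k}\|_\vee^2\le\Big(\frac{1+\kappa}{2N^2}\Big)^k=\Big(\frac{1.01}{\sqrt{2D}}\Big)^k,$$
and the claim follows from $\sqrt2/1.01>1.4$.

\medskip
We pass from $\psi$ to a Bell inequality by the method of \cite{BV,P}. Let $T=\psi\psi^{\mathsf T}$, the rank one partial isometry taking $\bar\psi$ to $\psi$. Choose orthogonal bases of unitaries $(u_i),(v_j),(w_l)$ in $M_{N_1},M_{N_2},M_{N_3}$, and define $t$ by
\begin{equation}\label{e6}
T=\sum t_{ijl}\,u_i\ot v_j\ot w_l .
\end{equation}
We pad $t$ with zeros so that its three indices have the same range. The array $t^{\ot k}$ gives the expansion of $T^{\ot k}$ in the product bases, so $\|t^{\ot k}\|_{\min}\ge1$.

Given scalars of modulus at most 1 indexed by these product bases, put $X=\sum x_iu_i^*$, and define $Y,Z$ likewise. Then $\|X\|_2\|Y\|_2\|Z\|_2\le D^{3k/2}$, and
$$\Big|\sum(t^{\ot k})_{ijl}\,x_iy_jz_l\Big|=D^{-k}\big|\tr\big((X\ot Y\ot Z)T^{\ot k}\big)\big|\le D^{k/2}\|\psi^{\ot2k}\|_\vee .$$
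By \eqref{e5}, this is at most $1.4^{-k}$.
\end{proof}

\begin{rem}
Guo, Yao and Zhou \cite{GYZ} proved that $\|\psi\ot\bar\psi\|_\vee$ is multiplicative; they report an independent proof by Nilsson. This gives $\|\psi^{\ot k}\|_\vee^2\le\|\psi\ot\bar\psi\|_\vee^k$. But $\|\psi\ot\bar\psi\|_\vee\ge D^{-1/2}$ for every unit vector, so that bound stops exactly where the argument above begins to give a violation. The point of \eqref{e5} is the factor $1.4$.

As reported in \cite[\S1.5]{GYZ}, Sen, Lami and Rubboli disproved the additivity of the regularized relative entropy of entanglement using cubic Weyl states, and Wang disproved that of the entanglement cost. We know these works only through that account, and we claim no priority for the nonadditivity of the regularized injective norm that follows from \eqref{e5}. Note also that our $N$ is very large, so Theorem \ref{bell} does not improve the exponents of \cite{BV,P}.
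\end{rem}

\section{Many copies of one state}

For an operator $X$ on $H_1\ot\cdots\ot H_d$, define its largest violation by
$$\LV(X)=\sup\Big|\sum t_{i_1\dots i_d}\tr\big(X\,a^1_{i_1}\ot\cdots\ot a^d_{i_d}\big)\Big| .$$
The supremum is over all contractions $a^p_i$ on $H_p$ and all complex arrays $t$, of any size, with $\|t\|_\vee\le1$. For a state, restricting to real $t$ and observables with values $\pm1$ changes $\LV$ only by a factor depending on $d$, as one sees by separating real and imaginary parts. So the results below apply to ordinary correlation inequalities.

To measure the part of the violation that survives a small error in the state, put
$$\LV_\delta(\rho)=\inf\{\LV(\sigma):\ \sigma\text{ a state},\ \|\sigma-\rho\|_1\le\delta\}.$$
For Schmidt states, and for products of GHZ states shared by subsets of the parties, $\LV(\rho^{\ot k})$ is bounded in $k$ \cite{PG,BBLV}. The following state behaves very differently.

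\begin{thm}\label{lower}
There are a tripartite pure state $\rho$ and constants $c,r_0>0$ such that
$$\log\LV_{e^{-r}}(\rho^{\ot k})\ge c\sqrt{kr}\qquad(r_0\le r\le k).$$
In particular, $\LV(\rho^{\ot k})\ge e^{ck}$ for all $k\ge r_0$.
\end{thm}

\begin{proof}
With $\psi$ as above, give each party one more qubit, and let $\rho$ be the projection onto
$$2^{-1/2}\big(e_0^{\ot3}\ot\psi+e_1^{\ot3}\ot\bar\psi\big).$$
Given $k$ copies, each party can sort its $k$ systems by a unitary controlled by its own qubits. Up to local unitaries, the state is therefore
$$\phi=2^{-k/2}\sum_{w\in\{0,1\}^k}e_w^{\ot3}\ot\psi^{\ot(k-|w|)}\ot\bar\psi^{\ot|w|}.$$
For $0\le m<k/2$, let $E_m=\sum_{|w|=k-m}e_{1-w}e_w^*$, and put
$$B_m=E_m^{\ot3}\ot1^{\ot m}\ot T^{\ot(k-2m)}\ot1^{\ot m}.$$
This operator maps the terms of $\phi$ with $|w|=k-m$ to those with $|w|=m$, and kills the others. Thus $\langle\phi,B_m\phi\rangle=2^{-k}\binom km$. By \eqref{e6}, $B_m$ is obtained by substituting local contractions in $t^{\ot(k-2m)}$. Hence, for every state $\sigma$,
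$$|\tr(\sigma B_m)|\le1.4^{-(k-2m)}\LV(\sigma).$$

For $0<j\le k$, let $B$ be the sum of the $B_m$ with $k-2m\ge j$. These operators have orthogonal initial spaces and orthogonal ranges, so $\|B\|\le1$. The standard lower bound for binomial tails gives $\langle\phi,B\phi\rangle\ge c_1e^{-C_1j^2/k}$, with absolute constants. If $\|\sigma-\phi\phi^*\|_1\le e^{-r}$, then
$$c_1e^{-C_1j^2/k}-e^{-r}\le|\tr(\sigma B)|\le4\cdot1.4^{-j}\LV(\sigma).$$
Take $j=\alpha\sqrt{kr}$, with $\alpha$ a small constant. For $r\ge r_0$, the term $e^{-r}$ is at most half of the term before it. Since $r\le\sqrt{kr}$, we obtain
$$\log\LV(\sigma)\ge(\alpha\log1.4-C_1\alpha^2)\sqrt{kr}-C,$$
which gives the result when $r_0$ is large enough.
\end{proof}

\section{Upper bounds}

The exponential violation in Theorem \ref{lower} comes from an exponentially small part of the state. We now show that this is unavoidable, for every state and every number of parties.

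\begin{thm}\label{upper}
Let $\rho$ be a state on $H_1\ot\cdots\ot H_d$. There is a constant $C$, depending only on $d$ and the local dimensions, such that
$$\log\LV_{e^{-r}}(\rho^{\ot k})\le C\Big(\sqrt{kr}+\frac k{\log k}\Big)\qquad(k\ge2,\ r\ge1).$$
\end{thm}

\begin{rem}
There is no restriction on the number of questions, and each observable may act jointly on all $k$ copies. If $r=o(k)$, the theorem gives $\LV_{e^{-r}}(\rho^{\ot k})=e^{o(k)}$. For the state of Theorem \ref{lower} and large $k$, the two bounds match:
$$\log\LV_{e^{-r}}(\rho^{\ot k})\asymp\sqrt{kr}\qquad\big(k/(\log k)^2\le r\le k\big).$$
The proof compares $\rho^{\ot k}$ with the projection onto the symmetric subspace, as in the postselection technique \cite{CKR}. Since $\LV$ is not monotone in the operator order, we also need a polynomial filter, in the spirit of \cite{AHS}.
\end{rem}

For an array $\gamma=(\gamma_{i_1\dots i_d})$, let $\|\gamma\|_\wedge$ be the norm dual to $\|\cdot\|_\vee$. It is the projective norm on $\ell_\infty\ot\cdots\ot\ell_\infty$, and it is submultiplicative for the entrywise product.

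\begin{lem}\label{sparse}
Let $0<\eta\le1$. Let $f^p_i$ $(1\le p\le d)$ be complex random variables with $|f_i^p|\le1$ and $\Prob(f^p_i\ne0)\le\eta$. Then $\gamma_{i_1\dots i_d}=\E\prod_pf^p_{i_p}$ satisfies $\|\gamma\|_\wedge\le C_d\,\eta$.
\end{lem}

\begin{proof}
We use induction on $d$, the case $d=1$ being clear. At the cost of a factor $4^d$, assume that $0\le f^p_i\le1$. If $|\theta_p|\le\pi/3$, then $|1-e^{i\theta_p}f^p_i|\le1$, and so
$$\Big\|\E\prod\nolimits_p(1-e^{i\theta_p}f^p_{i_p})\Big\|_\wedge\le1 .$$
Expand the product, and apply the induction hypothesis to the terms that involve between $1$ and $d-1$ parties. Since $d\ge2$, we get $\|1+(-1)^de^{i\theta}\gamma\|_\wedge\le1+C\eta$ whenever $|\theta|\le2\pi/3$. By convexity, $\|1+\zeta\gamma\|_\wedge\le1+C\eta$ for all $|\zeta|\le1/2$.

We finish with a classical argument on numerical ranges in Banach algebras. For every integer $L\ge1$, the entrywise power satisfies $\|(1+\zeta\gamma)^L\|_\wedge\le e^{C\eta L}$. Cauchy's estimate for the coefficient of $\zeta$ gives $L\|\gamma\|_\wedge\le2e^{C\eta L}$. Take $L=\lceil1/\eta\rceil$.
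\end{proof}

\begin{lem}\label{sym}
Let $P$ be the projection onto the symmetric subspace of $(H_1\ot\cdots\ot H_d)^{\ot k}$. Then $\LV(P)\le\exp(Ck/\log k)$ for $k\ge2$, where $C$ depends only on $d$ and the local dimensions.
\end{lem}

\begin{proof}
Let $N\ge2$ bound the local dimensions. We may assume that $k\ge N^4$, because $\LV(X)$ is always at most the sum of the moduli of the entries of $X$.

Let $\pi$ be a uniform permutation of $\{1,\dots,k\}$, acting on $H_p^{\ot k}$ by a permutation matrix $\Pi_p$. Then $P=\E\,\Pi_1\ot\cdots\ot\Pi_d$. Given contractions $a^p_i$, put $x^p_i=\tr(a^p_i\Pi_p)$. We must bound $\|\gamma\|_\wedge$, where $\gamma_{i_1\dots i_d}=\E\prod_px^p_{i_p}$.

Let $\ell$ be the largest even integer with $N^\ell\le\sqrt k$, so that $\ell\ge c\log k$. The operator $\E\,\Pi_p^{\ot\ell}$ is the projection onto the symmetric subspace of $(H_p^{\ot\ell})^{\ot k}$, whose dimension is at most $(k+1)^{N^\ell}$. Therefore
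$$\E|x^p_i|^\ell=\tr\Big(\big(a^p_i\ot\overline{a^p_i}\big)^{\ot\ell/2}\ \E\,\Pi_p^{\ot\ell}\Big)\le(k+1)^{\sqrt k}.$$
Put $m=N^{2k}$ and $\lambda=\big(m^d(k+1)^{\sqrt k}\big)^{1/\ell}$. Let $s^p_i=x^p_i1_{\{|x^p_i|>\lambda\}}$. Then $|s^p_i|\le m$ and $\Prob(s_i^p\ne0)\le m^{-d}$. Omitting the indices $i_p$, we have
\begin{equation}\label{e7}
\gamma=\E\prod_p(x^p-s^p)-\sum_{S\ne\emptyset}(-1)^{|S|}\,\E\prod_{p\in S}s^p\prod_{p\notin S}x^p .
\end{equation}
The first term has norm at most $\lambda^d$.

In the term indexed by $S$, expand each $x^p_i$ with $p\notin S$ in matrix entries. This writes $x^p_i$ as a sum of at most $m$ products of an entry of $a^p_i$ with an entry of $\Pi_p$. The former is deterministic, the latter does not depend on $i$, and both have modulus at most 1. Absorb the entries of the $\Pi_p$ into one of the $s^p$, and apply Lemma \ref{sparse} to the parties in $S$. The term indexed by $S$ then has norm at most
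$$m^{d-|S|}\cdot C\,m^{|S|}m^{-d}=C.$$
By \eqref{e7}, $\|\gamma\|_\wedge\le\lambda^d+C\le\exp(Ck/\log k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Give a purifying system to the first party. Tracing it out increases neither $\LV$ nor the trace distance, so we may assume that $\rho=\xi\xi^*$ is pure. Let $D$ be the total dimension of one copy.

Let $\|\cdot\|_\pi$ be the projective norm on $B(H_1^{\ot k})\ot\cdots\ot B(H_d^{\ot k})$. It is an algebra norm, and
$$\LV(YX)\le\|Y\|_\pi\LV(X).$$
Let $\rho_s$ denote $\rho$ acting on the $s$-th copy, and put $L=k^{-1}\sum_{s=1}^k(1-\rho_s)$. Then $\|L\|_\pi\le D+1$, and $L$ commutes with $P$. Its eigenvalues lie in $\{0,1/k,\dots,1\}$, and its kernel is spanned by $\xi^{\ot k}$.

We use the small error approximation of the OR function from \cite{BCWZ}. For $0<\delta\le1/2$, it provides a real polynomial $f$ of degree $\nu\le\min\{k,C\sqrt{k\log(1/\delta)}\}$ such that
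$$f(0)=1,\qquad|f(j/k)|\le\delta\quad(1\le j\le k).$$
Let $h=\lfloor k/\nu\rfloor/k\ge1/(2\nu)$. Newton's interpolation formula reads
$$f(L)=\sum_{l=0}^\nu\Delta_h^lf(0)\binom{L/h}{l},\qquad\text{where }|\Delta_h^lf(0)|\le2^l .$$
With $A=2\nu(D+1)$ we have $\big\|\binom{L/h}l\big\|_\pi\le\binom{A+l-1}l\le2^{A+l}$. Hence $\|f(L)\|_\pi\le e^{C\nu}$.

Choose $\delta^2=e^{-r}(k+1)^{-D}/2$, and let $X=f(L)^2P$. Then $X=\rho^{\ot k}+X'$, where $X'\ge0$ and
$$\tr X'\le\delta^2\operatorname{rank}P\le e^{-r}/2 .$$
So the state $\sigma=X/\tr X$ satisfies $\|\sigma-\rho^{\ot k}\|_1\le e^{-r}$. By Lemma \ref{sym},
$$\LV(\sigma)\le\LV(X)\le e^{C\nu}\LV(P)\le\exp C\Big(\sqrt{k(r+\log k)}+\frac k{\log k}\Big).$$
Since $\sqrt{k\log k}\le Ck/\log k$, the theorem follows.
\end{proof}

We end with three questions that these arguments do not settle.

-- Can the term $k/\log k$ in Theorem \ref{upper} be replaced by $k^{1/2+o(1)}$?

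-- Can the tensor powers of one tensor come close to the exponent $1/4$ of \cite{BV,P}?

-- Does \eqref{e5} hold for all $k$ when $\psi$ is a normalized complex Gaussian tensor in $\C^N\ot\C^N\ot\C^N$, with high probability as $N\to\infty$?

\end{document}
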